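# A SHORT PROOF OF HUMHAL'S THEOREMS ON THE SUCCESSIVE OVER-RELAXATION METHOD

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The successive over-relaxation method solves a linear system

$$Ax=f \tag{1}$$

by an iteration

$$x_{k+1}=\mathcal L_\omega x_k+b\qquad(k=0,1,2,\dots), \tag{2}$$

whose matrix depends on a relaxation factor $\omega\in(0,2)$. Both the errors and the differences of consecutive iterates have the form $\mathcal L_\omega^k y$. The cost of the method can therefore be measured by the first index $k_\varepsilon(\omega)$ at which $\|\mathcal L_\omega^k y\|\le\varepsilon$.

Suppose that $A$ is consistently ordered and that its Jacobi matrix has real eigenvalues, the largest of which is simple and lies in $(0,1)$. By Young's theory [1], [2], the spectral radius $\rho(\mathcal L_\omega)$ is smallest at a single point $\omega_b$. Humhal [3] obtained two theorems on $k_\varepsilon$ for fixed $y\neq0$ and small $\varepsilon$. The main one says that, on a closed segment of $(0,\omega_b)$, sufficiently close factors give iteration counts that differ by at most one. The second says that $k_\varepsilon$ is monotone on any given finite set of factors lying on one side of $\omega_b$. For factors below $\omega_b$, both require $y$ to have a nonzero component along the dominant eigenvector.

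Humhal and Zítko returned to the subject, with tables and graphs, in [4]; I have not examined the proofs there. More recently, Khodak, Chow, Balcan and Talwalkar [5] proved a different kind of regularity, namely Lipschitz continuity in $\omega$ of the expected iteration count of the symmetric method with a truncated Gaussian right-hand side.

The proof of the main theorem in [3] finds the asymptotic size of $\|\mathcal L_\omega^k y\|$ uniformly in $\omega$ and then inverts it to locate $k_\varepsilon(\omega)$. We shall see that it is enough for these norms to decrease strictly from some common index on, and that this follows in a few lines from the Cayley–Hamilton theorem. Treating the linear factors of the characteristic polynomial one at a time, as we do below, is the idea of Putzer's algorithm [6] (see [7] for matrix powers). Both theorems are proved in full, for an arbitrary norm, as is the extension to symmetric matrices stated in [3].

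**2. The eigenvalues of the over-relaxation operator.**

The facts in this section are Young's [2] and are also the starting point of [3]. Their verification is included for completeness.

Let $A=D(I-L-U)$ be an $n\times n$ matrix, with $D$ diagonal and nonsingular, $L$ strictly lower triangular and $U$ strictly upper triangular. Put

$$B=L+U,\qquad \mathcal L_\omega=(I-\omega L)^{-1}\big(\omega U+(1-\omega)I\big).$$

We make two assumptions.

(3) $A$ has property (A) and is consistently ordered in the sense of [2]. That is, there are integers $\gamma_1,\dots,\gamma_n$ with $\gamma_i-\gamma_j=\operatorname{sgn}(i-j)$ whenever $a_{ij}\ne0$.

(4) The eigenvalues of $B$ are real, and the positive ones, listed with multiplicity, are $1>\mu_1>\mu_2\ge\dots\ge\mu_s>0$, where $s\ge1$.

In [3] the matrix $A$ is also irreducible and diagonally dominant with positive diagonal. Theorems 1 and 2 do not need this.

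For $z\ne0$ let $S=\operatorname{diag}(z^{\gamma_i})$. By (3), $SBS^{-1}=zL+z^{-1}U$. Taking $z=-1$ shows that the nonzero eigenvalues of $B$ are the $\pm\mu_i$. For general $z$ we get

$$(I-\omega L)(z^2I-\mathcal L_\omega)=S\big((z^2+\omega-1)I-\omega zB\big)S^{-1}. \tag{5}$$

Taking determinants, we see that the eigenvalues $\lambda_1,\dots,\lambda_n$ of $\mathcal L_\omega$ consist of $n-2s$ copies of $1-\omega$ and the squares of the roots

$$z_i^\pm=\tfrac12\Big(\omega\mu_i\pm\sqrt{\omega^2\mu_i^2-4(\omega-1)}\Big)\quad\text{of}\quad q_i(z)=z^2-\omega\mu_iz+\omega-1 .$$

They are thus continuous functions of $\omega$. With $\lambda_1=(z_1^+)^2$ and $\omega_b=2/\big(1+\sqrt{1-\mu_1^2}\big)$, we have

$$|\lambda_i|<\lambda_1<1\ \ (i\ge2)\ \text{ and }\ \lambda_1\text{ decreases strictly}\qquad\text{on }(0,\omega_b), \tag{6}$$

$$|\lambda_i|=\omega-1\ \ (i\ge1)\qquad\text{on }[\omega_b,2). \tag{7}$$

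Indeed, on $[\omega_b,2)$ no discriminant is positive, so $z_i^\pm$ are conjugate with product $\omega-1$. This gives (7).

On $(0,\omega_b)$ the discriminant of $q_1$ is positive, and the formula for the roots shows that $\zeta=z_1^+$ exceeds the modulus of every other real root. In particular $\zeta^2>|z_1^+z_1^-|=|\omega-1|$, which takes care of the nonreal roots and of the eigenvalue $1-\omega$. Next, $\zeta<1$ because $q_1(1)=\omega(1-\mu_1)>0$ and $q_1$ increases on $[1,\infty)$. Finally, differentiating $q_1(\zeta)=0$ gives $d\zeta/d\omega=(\mu_1\zeta-1)/(2\zeta-\omega\mu_1)<0$. This gives (6).

Fix $y\in\mathbb C^n$. For $\omega<\omega_b$ let $x_\omega$ and $x'_\omega$ be unit eigenvectors of $\mathcal L_\omega$ and $\mathcal L_\omega^*$ belonging to $\lambda_1$. Since $\lambda_1$ is simple, $(x_\omega,x'_\omega)\ne0$. The coefficient used in [3] is

$$\eta_\omega=(y,x'_\omega)/(x_\omega,x'_\omega),$$

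so $\eta_\omega\ne0$ means just that $(y,x'_\omega)\ne0$.

**3. The number of iterations as a function of the relaxation factor.**

Take any norm on $\mathbb C^n$, together with the induced matrix norm, and write

$$a_k(\omega)=\|\mathcal L_\omega^ky\|,\qquad k_\varepsilon(\omega)=\min\{k\ge0:\ a_k(\omega)\le\varepsilon\}.$$

The minimum exists for $\varepsilon>0$ and $0<\omega<2$, because $\rho(\mathcal L_\omega)<1$.

**Theorem 1:** Assume (3) and (4), and let $\eta_\omega\ne0$ throughout $J=[\alpha,\beta]\subset(0,\omega_b)$. Then there is an $\varepsilon_0>0$ such that each $\varepsilon\in(0,\varepsilon_0)$ admits a $\varkappa>0$ with

$$|k_\varepsilon(\omega_1)-k_\varepsilon(\omega_2)|\le1\qquad\text{whenever }\omega_1,\omega_2\in J,\ |\omega_1-\omega_2|<\varkappa .$$

**Proof:** Put

$$T=\mathcal L_\omega/\lambda_1,\qquad u_k=T^ky,\qquad \tau_i=\lambda_i/\lambda_1,\qquad g(t)=(t-\tau_2)\cdots(t-\tau_n).$$

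These depend continuously on $\omega\in J$. By (6) there is an $r<1$ with $|\tau_i|\le r$ on $J$ for all $i\ge2$. The Cayley–Hamilton theorem says that $g(T)(T-I)=0$, so

$$g(T)u_k=g(T)y\qquad\text{for all }k. \tag{8}$$

a) *The $u_k$ stay away from zero.* Since $T^*x'_\omega=x'_\omega$, we have $(g(T)y,x'_\omega)=g(1)(y,x'_\omega)\ne0$. Hence $g(T)y$ vanishes nowhere on $J$, and (8) gives

$$\|u_k\|\ge c:=\min_J\frac{\|g(T)y\|}{\|g(T)\|}>0. \tag{9}$$

b) *The differences $d_k=u_{k+1}-u_k$ tend to zero uniformly on $J$.* Let $v_k=T^kv_0$, with $v_0$ continuous on $J$, and suppose that $(T-\tau_iI)v_k\to0$ uniformly for some $i\ge2$. Since $v_{k+1}=\tau_iv_k+(T-\tau_iI)v_k$,

$$\max_J\|v_{k+1}\|\le r\max_J\|v_k\|+o(1).$$

As $r<1$, iterating this inequality shows that $v_k\to0$ uniformly. In other words, the factor $T-\tau_iI$ may be cancelled. Now $d_k=T^kd_0$, and by (8)

$$(T-\tau_2I)\cdots(T-\tau_nI)\,d_k=0.$$

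Cancelling the $n-1$ factors in turn proves the claim.

c) *The count changes by at most one.* By (6), a) and b), there is a $K$ such that

$$\frac{a_{k+1}}{a_k}=\lambda_1\frac{\|u_{k+1}\|}{\|u_k\|}\le\lambda_1(\alpha)\Big(1+\frac{\|d_k\|}{c}\Big)<1\qquad\text{on }J\text{ for all }k\ge K. \tag{10}$$

Let $0<\varepsilon<\varepsilon_0:=c\,\lambda_1(\beta)^K$, and consider the sets

$$G_m=\{\omega\in J:\ a_0(\omega),\dots,a_{m-1}(\omega)>\varepsilon>a_{m+1}(\omega)\}\qquad(m\ge1).$$

They are open in $J$, and on $G_m$ the function $k_\varepsilon$ can take only the values $m$ and $m+1$. They also cover $J$. Indeed, if $m=k_\varepsilon(\omega)$, then $m>K$ by (9), so $a_{m+1}(\omega)<a_m(\omega)\le\varepsilon$ by (10), and $\omega\in G_m$.

By Lebesgue's number lemma for the compact segment $J$, there is a $\varkappa>0$ such that any two points of $J$ at distance less than $\varkappa$ lie in a common $G_m$. ∎

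**Theorem 2:** Assume (3) and (4), and fix $\omega_1<\dots<\omega_p$.

a) If every $\omega_i$ lies in $(0,\omega_b)$ and $\eta_{\omega_i}\ne0$, then $k_\varepsilon(\omega_1)>\dots>k_\varepsilon(\omega_p)$ for all sufficiently small $\varepsilon>0$.

b) If every $\omega_i$ lies in $[\omega_b,2)$ and $y\ne0$, then $k_\varepsilon(\omega_1)<\dots<k_\varepsilon(\omega_p)$ for all sufficiently small $\varepsilon>0$.

**Proof:** We use Gelfand's formula, $\|M^k\|^{1/k}\to\rho(M)$ for every square matrix $M$. Let $\omega$ be one of the $\omega_i$. Clearly $a_k\le\|\mathcal L_\omega^k\|\,\|y\|$. In case a), inequality (9) with $J=\{\omega\}$ gives $a_k\ge c\lambda_1^k$. In case b) we have $a_k\ge\|y\|/\|\mathcal L_\omega^{-k}\|$, and $\rho(\mathcal L_\omega^{-1})=1/\rho(\mathcal L_\omega)$ by (7). In both cases, therefore,

$$a_k(\omega)>0\ \text{ for all }k,\qquad a_k(\omega)^{1/k}\to\rho(\mathcal L_\omega)>0. \tag{11}$$

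Let $\omega'$ and $\omega''$ be two of the given factors with $\rho(\mathcal L_{\omega'})<\rho(\mathcal L_{\omega''})$. By (11) there is a $K$ with $a_{k-1}(\omega')\le a_k(\omega'')$ for all $k>K$. If $\varepsilon<\min_{k\le K}a_k(\omega'')$, this applies to $k=k_\varepsilon(\omega'')$ and gives $k_\varepsilon(\omega')<k_\varepsilon(\omega'')$. There are only finitely many pairs, so both assertions follow from (6) and (7). ∎

**Remark.** Humhal states that $\mu_1$ may be multiple when $A$ is real symmetric with positive diagonal. In that case we read $\eta_\omega\ne0$ as saying that $(y,x'_\omega)\neq0$ for at least one eigenvector $x'_\omega$ of $\mathcal L_\omega^*$ belonging to $\lambda_1$.

To prove this extension, let $\mu_1$ have multiplicity $h$ and let $\omega<\omega_b$. The argument for (6) shows that $\lambda_1$ occurs $h$ times and that the other $n-h$ eigenvalues have smaller modulus. The matrix $B$ is similar to the symmetric matrix $I-D^{-1/2}AD^{-1/2}$, so $\mu_1I-B$ has nullity $h$. At $z=\zeta$ the right side of (5) equals $\omega\zeta S(\mu_1I-B)S^{-1}$, so $\lambda_1$ has $h$ independent eigenvectors. Hence $g(T)(T-I)=0$ still holds when $g$ is formed from the other $n-h$ eigenvalues only. With this $g$, both proofs are unchanged.

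**4. Conclusion.** Theorem 1 has been deduced from the single identity (8). Three parts of the proof in [3] are no longer needed:

- the continuous dependence on $\omega$ of the eigenvectors, of $\eta_\omega$, and of the norms of operators restricted to a moving invariant subspace;
- the splitting into monotone subsequences and the local-to-global argument that establish the uniform limit of $\|u_k\|$;
- the logarithmic upper and lower bounds for $k_\varepsilon$, with the estimates of their distance and their oscillation.

Theorem 2 is obtained with strict inequalities in place of the weak ones of [3]. Its proof also closes a small gap at $\omega=\omega_b$. The argument in [3] takes $(\omega-1)^{-k}a_k(\omega)$ to be bounded. At $\omega_b$, however, $\lambda_1$ is a double eigenvalue which by (4) and (5) has only one independent eigenvector, so this sequence is unbounded for some $y$. Relation (11) is unaffected by the Jordan block.
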